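\documentclass[runningheads,12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\allowdisplaybreaks
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\mainmatter
\title{Limits of Authentication with Partially Known Key\\
  against an Attacker Who Can Wait}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Authentication with Partially Known Key}
\institute{}
\maketitle

\begin{abstract}
  An attacker with partial knowledge of an authentication key can
  watch the tags and interfere only when her chances are good. Abidin
  and Larsson determined what this gains her against one use of
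  Wegman-Carter authentication. We ask how much better any other
  scheme can do. We consider $\ell$ messages, sent strictly one after
  another by a scheme that has no false alarms. The attacker's
  knowledge is a distribution of the entire key within trace distance
  $\epsilon'$ of the uniform. The figure of merit is the probability
  $\delta$ that the first round to go wrong is an undetected forgery,
  given that some round goes wrong. For classical schemes we find the
  optimal $\delta$ to leading order, with its constant: it is
  $(4\epsilon')^{1/(\ell+1)}$ with one-way communication and
  $(\epsilon')^{1/\ell}$ with interaction. Thus a key of any length
  protects only about $\log(1/\epsilon')/\log(1/\delta)$ messages.
  Quantum tags do exponentially better. For one-way schemes whose
  transmissions are pure states fixed by the key and the messages, the
  optimum is $\Theta(\sqrt{\ell\epsilon'})$ when $\ell\epsilon'\le1$,
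  and the lower bound comes from a quantum Zeno attack. For general
  one-way quantum schemes the optimum is $\Theta(\sqrt{\epsilon'})$,
  for every $\ell$.
\end{abstract}

\section{Introduction}

Wegman-Carter authentication (WCA) \cite{WC} protects a message with a
tag computed by a secretly chosen hash function. It needs no
computational assumption, and is therefore the standard choice in
Quantum Key Distribution (QKD). There the authentication key usually
comes from an earlier run of QKD, so it is only guaranteed to be close
to uniform.

Abidin and Larsson \cite{AL} studied WCA with substitution probability
$\epsilon$, tag set $\mT$, and a key at trace distance $\epsilon'$
from the uniform. They proved that a round is broken with probability
at most $\epsilon+\epsilon'$. They also proved that, once the attacker
Eve has seen the tag, her success probability is at most
\begin{equation}\label{eq:AL}
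  \epsilon+|\mT|\epsilon',
\end{equation}
and that this can be reached. Eve can recognise the favourable tags
and stay passive on the others. So the small bound holds per round,
while only the large bound holds per attack. The second notion is the
relevant one if Alice and Bob want to be warned of Eve before she
succeeds.

Since $\epsilon\ge1/|\mT|$, no tag size brings \eqref{eq:AL} below
$2\sqrt{\epsilon'}$. This paper asks whether that is a defect of WCA
or a limit for all schemes, and what happens when the key has to serve
for many messages.

\subsection*{Earlier work, and what this paper adds}

The waiting attack is due to Cederl\"of and Larsson \cite{CL}. They
also proposed an interactive remedy, in which Bob sends a random salt
before Alice releases the tag. The lifetime of one particular scheme,
a fixed hash function with partially known one-time pads, is studied
in \cite{AL11}. Composable analyses such as \cite{Portmann} bound the
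unconditional failure probability, and $\epsilon+\epsilon'$ is still
the bound quoted for partially known keys \cite{DL}. We know of no
earlier lower bound on the per-attack failure probability with such
keys that applies to all schemes.

We prove such bounds, together with matching constructions.
Throughout, the $\ell$ rounds do not overlap, an undisturbed run never
causes an alarm, and Eve's knowledge is, as in \cite{AL}, a
distribution within trace distance $\epsilon'$ of the uniform. This
distance refers to the whole key, whose length is unrestricted. The
best possible failure probability per attack
(Definition~\ref{def:attack}) is then as follows, with all implied
constants absolute.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Class of schemes & Optimal failure probability & Theorems\\
\hline
classical, one-way & $\gamma+O(\gamma^2)$, \
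  $\gamma=(4\epsilon')^{1/(\ell+1)}$ & \ref{thm:clow}, \ref{thm:cup}\\
classical, interactive & $\gamma+O(\gamma^2)$, \
  $\gamma=(\epsilon')^{1/\ell}$ & \ref{thm:clow}, \ref{thm:cup}\\
quantum, one-way, deterministic &
  $\Theta(\min\{1,\sqrt{\ell\epsilon'}\})$ & \ref{thm:qup}, \ref{thm:zeno}\\
quantum, one-way & $\Theta(\sqrt{\epsilon'})$ &
  \ref{thm:fresh}, \ref{thm:qlow}\\
\hline
\end{tabular}
\end{center}

For $\ell=1$, the first line says that no classical one-way scheme
improves on the best value of \eqref{eq:AL}, even in the leading
constant. The second line is attained by the salt of \cite{CL}. So the
salt is an optimal countermeasure, but it gains only one message in
the exponent. As an illustration, take $\epsilon'=2^{-64}$ and demand
failure probability $2^{-16}$ per attack. A classical scheme can then
handle at most two messages one-way, and at most four with
interaction. A deterministic one-way quantum scheme can handle $10^9$
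messages, but not $3\cdot10^{11}$.

Several of our tools are borrowed. Raising the probability of a single
key value is the device of the example in \cite{AL}. That
authentication must reveal information on the key is due to Simmons
\cite{Simmons}; see \cite{Maurer} for several messages and \cite{NSS}
for interactive protocols. Lemma~\ref{lem:info} is a version of that
argument. Quantum encodings have long been used to make eavesdropping
on a key detectable, see \cite{FS} and its references. Our
constructions use the Clifford code \cite{ABE}, and the link between
quantum authentication and the distribution of entanglement
\cite{BCGST}. The usual error bounds for these are additive, whereas
we need bounds proportional to Eve's risk of detection, for a
non-uniform key. The Zeno test in Theorem~\ref{thm:zeno} is the
protective measurement that Nagaj et al.\ \cite{NSBU} used against
quantum money. They probe a single banknote repeatedly. We probe each
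tag once, in an arbitrary deterministic scheme, and use the security
of that scheme to control the false positives.

Section~\ref{sec:background} defines the model, and
Section~\ref{sec:ratios} gives two lemmas that relate imperfect keys
to perfect ones. Classical schemes are treated in
Section~\ref{sec:classical} and quantum schemes in
Section~\ref{sec:quantum}. Conclusions are drawn in
Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

The key set $\mK$ and the message set $\mM$ are finite, and $\mM$
contains two messages called $0$ and $1$. We write $U$ for the uniform
distribution on $\mK$. Logarithms are binary, and $0<\epsilon'<1$.

\begin{definition}[Perfectness]
  A distribution $P$ on $\mK$ is \emph{$\epsilon'$-perfect} if
  $\frac12\sum_k|P(k)-U(k)|\le\epsilon'$.
\end{definition}

Eve knows $P$ and has no other information on the key. It would not be
enough to bound the distance on average over her side information. She
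could then be told the key with probability $\epsilon'$ and attack
only in that case, which defeats every scheme.

\begin{definition}[Authentication scheme]
  A scheme for $\ell$ messages has $\ell$ \emph{rounds}, each of which
  ends before the next begins. In round $i$, Alice is given
  $m_i\in\mM$, the parties communicate, and Bob outputs a message or
  raises an alarm. Alice may also raise an alarm, and a party who
  waits in vain for a transmission does so. The parties may use memory
  and private randomness, but share only the key. For every key and
  all messages, if the channel is undisturbed, Bob outputs $m_i$ in
  each round $i$ and there is no alarm.
\end{definition}

A scheme is \emph{classical} if each round is a fixed number of
alternating transmissions over finite alphabets. It is \emph{one-way}
if each round is a single transmission from Alice. In a one-way
\emph{quantum} scheme this is a finite-dimensional quantum system.
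Such a scheme is \emph{deterministic} if the $i$th transmission is a
pure state fixed by the key and $m_1,\dots,m_i$.

Eve chooses $m_i$ at the start of round $i$, and controls the channel.
A round is \emph{clean} if Bob outputs $m_i$ and there is no alarm.
Any other round is an \emph{incident}, and an incident without an
alarm is a \emph{forgery}. For a given strategy of Eve and key value
$k$, let
\[
  N(k)=\Pr\{\text{there is an incident}\},\qquad
  F(k)=\Pr\{\text{the first incident is a forgery}\}.
\]
For any function $f$ on $\mK$ we write $f(P)=\sum_kP(k)f(k)$.

\begin{definition}[Security per attack]\label{def:attack}
  A scheme is \emph{$(\epsilon',\delta)$-secure} if
  $F(P)\le\delta N(P)$ for every strategy and every
  $\epsilon'$-perfect $P$. The least such $\delta$ is its
  \emph{failure probability per attack}.
\end{definition}

Suppose that the scheme and the strategy are repeated, with
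independent keys drawn from $P$, until something goes wrong. Then
$F(P)/N(P)$ is the probability that Eve forges before she is detected.

Finally, a family of functions $h:\mM\to\mT$ is \emph{Strongly
Universal$_2$} (SU$_2$) if, for uniformly chosen $h$ and any
$m\ne m'$, the values $h(m)$ and $h(m')$ are uniform and independent.
The family of all functions is an example. In WCA the key is a tuple
$(h_1,\dots,h_\ell)$ of functions from such families. Alice sends
$(m_i,h_i(m_i))$, and Bob accepts $(m',t')$ if $h_i(m')=t'$.

\section{Ratios of probabilities with non-uniform key}\label{sec:ratios}

The effect of an imperfect key depends on how well Eve can concentrate
her interference on particular key values. The first lemma is behind
all our upper bounds, and has the same form as \eqref{eq:AL}.

\begin{lemma}\label{lem:up}
  Let $0\le F\le N$ be functions on $\mK$ with $F(U)\le\epsilon N(U)$,
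  and with $N(k)\le LN(U)$ for all $k$. Then
  $F(P)\le(\epsilon+L\epsilon')N(P)$ for every $\epsilon'$-perfect $P$.
\end{lemma}
\begin{proof}
  We may assume $\delta:=\epsilon+L\epsilon'\le1$. The function
  $f=F-\delta N$ takes values between $-\delta LN(U)$ and
  $(1-\delta)LN(U)$, an interval of length $LN(U)$. Hence
  $f(P)\le f(U)+\epsilon'LN(U)\le(\epsilon-\delta+L\epsilon')N(U)=0$.
  \qed
\end{proof}

The second lemma is behind all our lower bounds.

\begin{lemma}\label{lem:low}
  Let a scheme be $(\epsilon',\delta)$-secure. If a strategy has
  $F(k)=N(k)$ for some key value $k$, then
  $(1-\delta)\epsilon'F(k)\le\delta N(U)-F(U)$.
\end{lemma}
\begin{proof}
  Let the key equal $k$ with probability $\epsilon'$ and be uniform
  otherwise. This distribution is $\epsilon'$-perfect, and security
  for it reads
  $(1-\delta)\epsilon'F(k)\le(1-\epsilon')\big(\delta N(U)-F(U)\big)$.
  The last factor is nonnegative, by security for $U$. \qed
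\end{proof}

\section{Security per attack of classical schemes}\label{sec:classical}

We begin with an example. In WCA, let Eve compare all $\ell$ tags with
those of one fixed key $k$. If they all agree, she replaces the last
message, using $k$ to compute the tag. Then $F(k)=N(k)=1$ and
$N(U)=|\mT|^{-\ell}$, so Lemma~\ref{lem:low} gives
$\delta\ge(1-\delta)|\mT|^\ell\epsilon'$. Long tags let Eve confirm a
guess of the key without risk, while short tags can simply be guessed.

Every classical scheme faces this dilemma. To show this, we first
check that an undisturbed run must reveal information on the key.

\begin{lemma}\label{lem:info}
  Let a classical scheme be $(\epsilon',\delta)$-secure, and let the
  key $K$ be uniform. For each $0\le i\le\ell$ there are messages
  $m_1,\dots,m_i$ such that the undisturbed transcript $Z$ of the
  first $i$ rounds has $I(K;Z)\ge i\log(1/\delta)$.
\end{lemma}
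\begin{proof}
  We use induction, the case $i=0$ being trivial. Let $Z$ be the
  transcript so far, and let $X^m$ be the undisturbed transcript of
  the next round for the message $m\in\{0,1\}$. By the chain rule,
  \[
    \Pr\{X^m=x\mid k,z\}=a_m(x)b_m(x),\qquad
    \Pr\{X^m=x\mid z\}=\bar a_m(x)\bar b_m(x).
  \]
  Here $a_m$ is the product of the conditional probabilities of
  Alice's transmissions, each given $k$, $z$ and the earlier
  transmissions, and $b_m$ is the same product for Bob. In $\bar a_m$
  and $\bar b_m$ the conditioning on $k$ is dropped. Put
  $I^A_m=\E\log(a_m/\bar a_m)$ and $I^B_m=\E\log(b_m/\bar b_m)$, with
  expectations over $(K,Z,X^m)$. Then $I(K;X^m|Z)=I^A_m+I^B_m$.

  For a fixed key, the occurrence of a given transcript is a condition
  on Alice's coins together with a condition on Bob's coins. So given
  the key and any partial transcript, the states of the two parties
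  are independent. Moreover, the state of one party has the same
  conditional distribution if the other party's transmissions were
  produced by Eve.

  Let Eve be passive during $Z$, then give Alice the message $1$ and
  hold two separate conversations. With Bob she draws transmissions
  according to $\bar a_0$, and with Alice according to $\bar b_1$.
  Given $(k,z)$, the conversations are independent. Bob outputs $0$ if
  his conversation $x$ has $a_0(x)b_0(x)>0$, and this has probability
  \[
    \sum_{x:\,a_0(x)b_0(x)>0}\bar a_0(x)b_0(x)=\E[\bar a_0/a_0\mid k,z].
  \]
  Likewise, Alice raises no alarm with probability at least
  $\E[\bar b_1/b_1\mid k,z]$. By Jensen's inequality,
  \[
    \delta\ge F(U)\ge
    \E\Big[\E[\bar a_0/a_0\mid K,Z]\;\E[\bar b_1/b_1\mid K,Z]\Big]
    \ge2^{-I^A_0-I^B_1}.
  \]
  The same holds with $0$ and $1$ exchanged. Hence
  $I(K;X^0|Z)+I(K;X^1|Z)\ge2\log(1/\delta)$, and we choose the message
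  with the larger term. \qed
\end{proof}

\begin{theorem}\label{thm:clow}
  \emph{(Lower bounds for classical schemes.)} If a classical scheme
  for $\ell$ messages is $(\epsilon',\delta)$-secure, then
  \begin{equation}\label{eq:inter}
    \delta^{\ell}\ge(1-\delta)\epsilon'.
  \end{equation}
  If the scheme is also one-way, then
  \begin{equation}\label{eq:oneway}
    \delta^{\ell+1}\ge4(1-\delta)\epsilon'.
  \end{equation}
\end{theorem}
\begin{proof}
  Assume $\delta<1$. Let $K$ be uniform, and take the messages and the
  transcript $Z$ of Lemma~\ref{lem:info} for $i=\ell-1$. In both
  attacks Eve uses these messages and only listens during the first
  $\ell-1$ rounds.

  Some pair $(k,z)$ has $\Pr\{z|k\}/\Pr\{z\}\ge\delta^{1-\ell}$. If
  $Z\ne z$, Eve remains passive. If $Z=z$, she gives Alice the message
  $1$, and talks to Bob according to $a_0$ and to Alice according to
  $b_1$, both computed for $(k,z)$. When the key is $k$ this is
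  certain to be a forgery. So $F(k)=N(k)=\Pr\{z|k\}$ and
  $N(U)\le\Pr\{z\}$, and Lemma~\ref{lem:low} gives \eqref{eq:inter}.

  Now let the scheme be one-way. Let $X^0$ and $X^1$ be Alice's last
  transmissions for the messages $0$ and $1$, drawn independently
  given $(K,Z)$. By symmetry we may assume
  $I(K;X^0|Z)\ge I(K;X^1|Z)$. For a tuple $(k,z,x^0,x^1)$ of positive
  probability, let $S$ be the set of keys under which $(z,x^1)$ is
  possible, and put
  \[
    \lambda=\frac{\Pr\{z,x^0\mid k\}}{\Pr\{z,x^0\}},\qquad
    \beta=\Pr\{K\in S\mid z,x^0\}.
  \]
  The distribution of $K$ given $(z,x^0,x^1)$ is supported in $S$. Its
  relative entropy to the distribution given $(z,x^0)$ is therefore at
  least $\log(1/\beta)$. Averaging, and using the conditional
  independence, we get
  \[
    \E\log(1/\beta)\le I(K;X^1|Z,X^0)\le I(K;X^1|Z)\le I(K;X^0|Z).
  \]
  Also $\E\log\lambda=I(K;Z)+I(K;X^0|Z)$. Hence
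  $\E\log(\beta\lambda)\ge I(K;Z)$, and we can fix a tuple with
  $\beta\lambda\ge\delta^{1-\ell}$.

  Eve gives Alice the message $0$ in the last round. She replaces
  $x^0$ by $x^1$ if she has seen $(z,x^0)$, and is passive otherwise.
  After the replacement, Bob outputs $1$ for every key in $S$,
  including $k$. With $p=\Pr\{z,x^0\}$ we have $N(U)\le p$,
  $F(U)\ge\beta p$ and $F(k)=N(k)=\lambda p$. Lemma~\ref{lem:low}
  gives $(1-\delta)\epsilon'\lambda\le\delta-\beta$. Multiplying by
  $\beta$,
  \[
    (1-\delta)\epsilon'\delta^{1-\ell}\le\beta(\delta-\beta)\le\delta^2/4,
  \]
  which is \eqref{eq:oneway}. \qed
\end{proof}

Both bounds are met by known schemes with suitable tag sizes. In a
round of \emph{salted} WCA \cite{CL}, Alice sends $m$, Bob replies
with a uniformly random salt $s$, and Alice sends $h_i(m,s)$. Bob
checks this tag against the message he received and the salt he sent.

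\begin{theorem}\label{thm:cup}
  \emph{(Matching classical schemes.)} Let $q\ge2$ be an integer.

  \emph{(a)} If $4\epsilon'\le q^{-\ell-1}$, then WCA with tag sets of
  sizes $q,\dots,q,2q$ is $(\epsilon',\frac1q+\frac1{4q^2})$-secure.

  \emph{(b)} If $\epsilon'\le q^{-\ell}$, then salted WCA with $q^2$
  salts and tag sets of sizes $q,\dots,q,q^2$ is
  $(\epsilon',\frac1q+\frac2{q^2})$-secure.
\end{theorem}
\begin{proof}
  Let $q_i$ be the size of the $i$th tag set.

  (a) Let $N_i$ and $F_i$ be the parts of $N$ and $F$ in which the
  first incident is round $i$. With Eve's coins fixed, the event
  counted by $N_i$ is determined by Alice's first $i$ tags. Under $U$,
  each sequence of $i$ tags has probability $1/(q_1\cdots q_i)$. Hence
  $N_i(k)\le q_1\cdots q_iN_i(U)$. The SU$_2$ property gives
  $F_i(U)\le N_i(U)/q_i$. By Lemma~\ref{lem:up},
  \[
    F_i(P)\le\Big(\frac1{q_i}+q_1\cdots q_i\,\epsilon'\Big)N_i(P).
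  \]
  The factor is at most $1/q+1/(4q^2)$ for $i<\ell$, and at most $1/q$
  for $i=\ell$. Now sum over $i$.

  (b) Call a round \emph{regular} if Alice sends her tag at a moment
  when Bob is waiting for a tag and holds the same pair $(m,s)$ as she
  does. A regular round is never a forgery, and it is clean exactly
  when Eve forwards the tag. Whether round $i$ is regular is settled
  before $h_i$ is used.

  Let $N_i$ now be the probability that all rounds before $i$ are
  regular and clean, and round $i$ is not regular. Let $F_i$ be the
  probability that this happens and Bob accepts in round $i$. With
  Eve's coins and the salts fixed, the first event is determined by
  $i-1$ tags, so $N_i(k)\le q^{i-1}N_i(U)$. Under $U$, Bob accepts
  with probability at most $1/q_i$ unless Alice has already released
  the tag of his pair. In a round that is not regular, this requires
  him to draw her salt after she has used it. So
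  $F_i(U)\le(1/q_i+1/q^2)N_i(U)$.

  Lemma~\ref{lem:up} gives $F_i(P)\le\delta N_i(P)$ for all $i$, with
  $\delta=1/q+2/q^2\le1$. The first incident can be a forgery only if
  Bob accepts in the first round that is not regular, and a rejection
  there is an alarm. Hence $F\le\sum_iF_i$ and
  $N-F\ge\sum_i(N_i-F_i)$. It follows that
  $(1-\delta)F(P)\le\delta(N(P)-F(P))$, as required. \qed
\end{proof}

\begin{corollary}
  Let $\gamma=(4\epsilon')^{1/(\ell+1)}$ for classical one-way schemes,
  and $\gamma=(\epsilon')^{1/\ell}$ for all classical schemes. In each
  class, the optimal failure probability per attack is
  $\gamma+O(\gamma^2)$, uniformly in $\ell$ and $\mM$.
\end{corollary}
\begin{proof}
  We may assume $\gamma\le1/2$. Theorem~\ref{thm:clow} gives
  $\delta\ge(1-\delta)\gamma$, and Theorem~\ref{thm:cup} applies with
  $q=\lfloor1/\gamma\rfloor$. \qed
\end{proof}

\section{Security per attack with quantum tags}\label{sec:quantum}

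The attacks above work because listening carries no risk. We now
replace the tag by a quantum state, and then determine how much this
can achieve.

Let $q\ge2$ and $D\ge1$ be powers of two. Let $\mC$ be the Clifford
group on $\mathbb C^q\otimes\mathbb C^D$, taken as a finite matrix
group containing $-I$ and the Pauli matrices. We use the standard fact
that, for uniform $C\in\mC$ and a Pauli matrix $\sigma\ne I$, the
matrix $C^\dagger\sigma C$ is, up to sign, a uniformly distributed
Pauli matrix other than $I$.

In a \emph{$(q,D)$-round}, the key selects $h$ from an SU$_2$ family
of functions $\mM\to\mC$. Alice draws $R\in\{1,\dots,D\}$ uniformly,
and sends $m$ together with $h(m)\ket{0,R}$. When Bob receives $m'$,
he applies $h(m')^\dagger$ and measures both registers. He accepts if
the first result is $0$, and calls the second result $R'$.

For the analysis we describe all operations by isometries. Messages
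and decisions are stored in \emph{records} that are never changed
afterwards. Alice's choice of $R$ is replaced by the state
$\Omega=D^{-1/2}\sum_r\ket{0,r}\ket r$, of which she keeps the last
register. Blocking is treated as delivery of a special message $\bot$,
with $h(\bot)=I$, that Bob always rejects. Bob's outputs before the
first incident are predictable, so we may assume that Eve does not see
them.

\begin{lemma}\label{lem:round}
  Before a $(q,D)$-round, let Eve's memory and the records be
  described by a vector $u$, not necessarily normalised, that does not
  depend on $h$. After Bob has applied $h(m')^\dagger$, the state is
  $\Omega\otimes\bar u+b(h)$, where $\bar u$ does not depend on $h$
  and has the record $m'=m$. If $u$ records only clean rounds, so does
  $\bar u$. With $\eta=\|u\|^2-\|\bar u\|^2$ and uniform $h$,
  \[
    \max_h\|b\|^2\le q\eta,\qquad \E\|b\|^2=\eta,\qquad \E\,b=0,\qquad
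    \E\|\Pi_{\rm acc}b\|^2\le\eta/q,
  \]
  where $\Pi_{\rm acc}$ is the projector on acceptance in this round.
\end{lemma}
\begin{proof}
  Take an orthonormal basis $\ket e$ of the memory and the records
  after Eve's action, in which all records have definite values. These
  include the sent message $m_e$ and the delivered message $m'_e$.
  Eve's choice of message and her action are described by matrices
  $W_e$ on the tag space, independent of $h$, with
  $\sum_eW_e^\dagger W_e=\|u\|^2I$. The resulting state is
  \[
    \sum_e\big(h(m'_e)^\dagger W_e\,h(m_e)\,\Omega\big)\otimes\ket e.
  \]
  Put $c_e=\Tr W_e/(qD)$ if $m'_e=m_e$, and $c_e=0$ otherwise. Let
  $\bar u=\sum_ec_e\ket e$, and let $b$ be the above sum with
  $B_e=W_e-c_eI$ in place of $W_e$. The claims on $\bar u$ hold
  because Eve cannot change earlier records. In the Hilbert-Schmidt
  norm,
  \[
    \sum_e\|B_e\|_2^2=\sum_e\big(\|W_e\|_2^2-qD|c_e|^2\big)=qD\eta.
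  \]
  Let $Q=\ket0\langle0|\otimes I$, so that
  $\|A\Omega\|^2=\|AQ\|_2^2/D$ for any matrix $A$ on the tag space.
  Then $\|b\|^2=\sum_e\|B_eh(m_e)Q\|_2^2/D\le q\eta$. The mean is
  $\eta$, because $\E\,CQC^\dagger=I/q$ for uniform $C\in\mC$.

  For the last two claims, write $A_e=h(m'_e)^\dagger B_eh(m_e)$. It
  suffices to show that $\E A_e=0$, and that
  $\E\|QA_eQ\|_2^2\le\|B_e\|_2^2/q^2$ when $m'_e\ne\bot$. If
  $m'_e\ne m_e$, the two values of $h$ are independent, and both
  statements follow from $\E\,C=0$ and $\E\,CQC^\dagger=I/q$.

  If $m'_e=m_e$, expand $B_e=\sum_{\sigma\ne I}\beta_\sigma\sigma$ in
  Pauli matrices, with $\sum|\beta_\sigma|^2=\|B_e\|_2^2/(qD)$.
  Multiplying $C=h(m_e)$ on the left by a uniform Pauli matrix
  preserves its distribution. It also multiplies the terms
  $C^\dagger\sigma C$ by uncorrelated signs of mean zero. So
  $\E A_e=0$, and the cross terms in $\E\|QA_eQ\|_2^2$ vanish. Of the
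  $q^2D^2-1$ Pauli matrices $\sigma\ne I$, exactly $qD^2-1$ are
  diagonal on the first register. These have $\|Q\sigma Q\|_2^2=D$,
  and the others have $Q\sigma Q=0$. Therefore
  \[
    \E\|QA_eQ\|_2^2=\frac{\|B_e\|_2^2}{q}\cdot\frac{qD^2-1}{q^2D^2-1}
    \le\frac{\|B_e\|_2^2}{q^2},
  \]
  which completes the proof. \qed
\end{proof}

With $D=1$ we get a deterministic scheme, in which the factor
$|\mT|^\ell$ of classical WCA drops to about $\ell q$.

\begin{theorem}\label{thm:qup}
  \emph{(Deterministic quantum tags.)} The scheme with key
  $(h_1,\dots,h_\ell)$, in which round $i$ is a $(q,1)$-round using
  $h_i$, is $(\epsilon',\delta)$-secure for
  \[
    \delta=\frac1q+\ell(q+2)\epsilon'.
  \]
\end{theorem}
\begin{proof}
  Suppose that the key is uniform and that Eve changes the message
  after a run of clean rounds. This is always an incident. Since
  $h_i(m')$ is independent of the state she delivers, Bob accepts with
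  probability at most $1/q$. So $F(U)\le N(U)/q$.

  Let $V_i$ be the isometry of round $i$, which depends on the key
  only through $h_i$. Starting from the initial unit vector $u_0$,
  apply Lemma~\ref{lem:round} repeatedly to write
  $V_iu_{i-1}=u_i+b_i$. Here $u_i$ is independent of the key, and
  $b_i$ depends only on $h_i$. Let
  $\eta_i=\|u_{i-1}\|^2-\|u_i\|^2$. As in the hybrid argument of
  \cite{BBBV}, the final state is
  \[
    u_\ell+\sum_{i=1}^\ell V_\ell\cdots V_{i+1}b_i .
  \]
  Let $\Pi$ project on the records with an incident. Then
  $\Pi u_\ell=0$, so for every key
  \[
    N(k)\le\Big(\sum_i\sqrt{q\eta_i}\Big)^2\le\ell q\sum_i\eta_i.
  \]
  In the cross term of the summands $i<j$, only $b_i$ depends on
  $h_i$, and $\E\,b_i=0$. The cross terms therefore vanish on average
  under $U$. The rejected part of $b_i$ remains an incident whatever
  happens later, so
  \[
    N(U)=\sum_i\E\|\Pi V_\ell\cdots V_{i+1}b_i\|^2
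    \ge\Big(1-\frac1q\Big)\sum_i\eta_i.
  \]
  Apply Lemma~\ref{lem:up} with $L=\ell q^2/(q-1)\le\ell(q+2)$. \qed
\end{proof}

With randomness and memory the dependence on $\ell$ can be removed,
and only the first transmission needs to be quantum.

\begin{theorem}\label{thm:fresh}
  \emph{(A tag that carries a new key.)} Let $q\ge4$ be a power of
  two. Let the first round be a $(q,D)$-round. Let the other rounds
  use WCA with $q$ tags, where Alice takes $R$ and Bob takes $R'$ as
  the key, and $D$ is the number of such keys, chosen to be a power of
  two. For every $\ell$, this scheme is $(\epsilon',\delta)$-secure for
  \[
    \delta=\frac1{q-1}+(q+3)\epsilon'.
  \]
\end{theorem}
\begin{proof}
  After the first round the state is $v+b$, with
  $v=\Omega\otimes\bar u$ and $\eta$ as in Lemma~\ref{lem:round}. The
  rest of the run is an isometry $V$ that does not depend on the
  shared key. Let $\Pi$ project on an incident, and $\Pi_F$ on a first
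  incident that is a forgery. Put $\nu=\|\Pi Vv\|^2$.

  In the state $v$ the first round is clean, and $R=R'$ is uniform and
  independent of Eve. The security of WCA with uniform key gives
  $\|\Pi_FVv\|^2\le\nu/q$. A rejection in the first round lies in the
  range of $\Pi$ and in the kernel of $\Pi_F$. Since $\E\,b=0$,
  \begin{align*}
    F(U)&=\|\Pi_FVv\|^2+\E\|\Pi_FVb\|^2\le(\nu+\eta)/q,\\
    N(U)&=\nu+\E\|\Pi Vb\|^2\ge(1-1/q)(\nu+\eta).
  \end{align*}
  For every key, $N(k)\le(\sqrt\nu+\sqrt{q\eta})^2\le(q+1)(\nu+\eta)$.
  Apply Lemma~\ref{lem:up} with $\epsilon=1/(q-1)$ and
  $L=q(q+1)/(q-1)\le q+3$. \qed
\end{proof}

We now show that both constructions are optimal up to constant
factors, each in its class.

\begin{theorem}\label{thm:qlow}
  \emph{(Lower bound for one-way quantum schemes.)} If a one-way
  quantum scheme is $(\epsilon',\delta)$-secure, then
  $2\delta^2\ge(1-\delta)\epsilon'$.
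\end{theorem}
\begin{proof}
  Let $\rho_k$ be the first transmission for the key $k$ and the
  message $0$, and let $Q_k$ project on its support. A measurement
  operator that has probability one on a state dominates the projector
  on the support of that state. So Bob outputs $0$ on a state $\rho$
  with probability at least $\Tr Q_k\rho$. Eve may give Alice the
  message $1$ and deliver $\rho_G$ for a uniform guess $G$. Hence
  $\E\Tr Q_K\rho_G\le\delta$ for independent uniform $K$ and $G$.
  Exchanging their roles, we find $g$ such that $p_k=\Tr Q_g\rho_k$
  has $\E\,p_K\le\delta$.

  Now let Eve give Alice the message $0$ and measure $\{Q_g,I-Q_g\}$.
  On the first outcome she delivers the transmission for the key $g$
  and the message $1$. On the second she forwards the system and stays
  passive. Then $F(g)=N(g)=1$.

  For the key $k$, let $\phi$ be a purification of the transmission
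  and Alice's memory. From $\phi$, a passive run is clean with
  certainty. So the attacked run is clean with probability at least
  $|\langle\phi|(I-Q_g)\ket\phi|^2=(1-p_k)^2$. Thus $N(U)\le2\delta$,
  and Lemma~\ref{lem:low} gives the claim. \qed
\end{proof}

Against a deterministic scheme, Eve can spread this measurement over
many rounds and divide her risk by $\ell$. One such test is not
enough, because the tags of different rounds may be correlated, and a
wrong guess may then pass too often. We use a sequence of tests of
decreasing length.

\begin{theorem}\label{thm:zeno}
  \emph{(Zeno attack.)} If a deterministic one-way quantum scheme for
  $\ell$ messages is $(\epsilon',\delta)$-secure with $\delta\le1/12$,
  then $\ell\epsilon'\le48\delta^2$.
\end{theorem}
\begin{proof}
  The case $\ell=1$ follows from Theorem~\ref{thm:qlow}, so let
  $J=\lfloor\log\ell\rfloor\ge1$. Let $\psi_{k,i}$ be the $i$th
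  transmission for the key $k$ when the first $i$ messages are $0$.
  Let $K$ be uniform, let Eve make an independent uniform guess $G$,
  and put $p_i=|\langle\psi_{G,i}|\psi_{K,i}\rangle|^2$. Eve gives
  Alice the message $0$ until she decides to \emph{strike} in some
  round $i$. Then she gives Alice the message $1$ and delivers
  $\psi_{G,i}$.

  The measurement operator for Bob to output $0$ in rounds $1,\dots,i$
  dominates the projector on
  $\psi_{K,1}\otimes\dots\otimes\psi_{K,i}$. If Eve strikes in round
  $i$, these outputs make the first incident a forgery. If she never
  strikes, $\ell$ such outputs make the run clean. We therefore get a
  lower bound on $F$ and an upper bound on $N$ by imagining that Bob
  tests each arriving system with the projector on $\psi_{K,i}$. Call
  a failure of this test a \emph{disturbance}.

  \smallskip\noindent\emph{One stage.}
  A stage consists of $n$ consecutive rounds. Eve prepares a qubit in
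  $\ket0$. In each round she rotates it by $\theta=\pi/(2n)$,
  controlled by the projector on $\psi_{G,i}$, and forwards the
  transmission. At the end she measures the qubit, and the stage
  \emph{passes} if the result is $1$.

  Identify the real plane spanned by $\ket0$ and $\ket1$ with
  $\mathbb C$. A round without disturbance multiplies the unnormalised
  qubit by $\zeta_i=1-p_i+p_ie^{\mathrm i\theta}$. We have
  $|\zeta_i-1|\le p_i\theta$ and
  $0\le1-|\zeta_i|^2=2p_i(1-p_i)(1-\cos\theta)\le p_i\theta^2$. Let
  $\zeta=\prod_i\zeta_i$, and let $\bar p$ be the average of $p_i$
  over the stage. Given $G$ and $K$,
  \begin{align}
    \Pr\{\text{pass without disturbance}\}
    &=(\operatorname{Im}\zeta)^2\le|\zeta-1|\le n\theta\bar p\le2\bar p,
    \label{eq:pass}\\
    \Pr\{\text{disturbance}\}
    &=1-|\zeta|^2\le n\theta^2\bar p\le\frac{5\bar p}{2n}.
    \label{eq:dist}
  \end{align}
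  If $G=K$ then $\zeta=\mathrm i$, and the stage is certain to pass
  without disturbance.

  \smallskip\noindent\emph{All stages.}
  Divide the first $2^J-1$ rounds into stages of lengths
  $n_j=2^{J-j}$, $j=1,\dots,J$, with averages $\bar p_j$. Eve runs
  them in order, and becomes passive as soon as one does not pass. Let
  $w_j(G,K)$ be the probability that the first $j$ stages pass without
  disturbance. Let $d_j$ be the overall probability of a disturbance
  in these stages, and put
  \[
    s_j=\E\,w_j+d_j,\qquad x_j=\E[w_{j-1}\bar p_j],
  \]
  where $w_0=s_0=1$ and $d_0=0$.

  To bound $x_j$, consider an auxiliary strategy. Eve runs the first
  $j-1$ stages. If they pass, she waits for a uniformly chosen round
  of stage $j$ and strikes there. This strategy has $F(U)\ge x_j$ and
  $N(U)\le s_{j-1}$, so security gives $x_j\le\delta s_{j-1}$.
  Together with \eqref{eq:pass} and \eqref{eq:dist}, this yields
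  \[
    s_j\le2\delta s_{j-1}+d_j,\qquad
    d_j-d_{j-1}\le\tfrac52\,\delta\,2^{j-J}s_{j-1}.
  \]
  Since $d_j\le d_J$ and $\delta\le1/12$, the first inequality gives
  $s_j\le(2\delta)^j+\frac65d_J$. Summing the second,
  \[
    d_J\le\tfrac52\,\delta\sum_{j=1}^J2^{j-J}
    \Big((2\delta)^{j-1}+\tfrac65d_J\Big)
    \le\tfrac{15}2\,\delta\,2^{-J}+6\delta d_J.
  \]
  So $d_J\le15\delta2^{-J}$, and
  \[
    s_J\le(4\delta)^J2^{-J}+18\delta2^{-J}\le22\delta2^{-J}\le44\delta/\ell.
  \]

  Finally, let Eve run all $J$ stages and, if they pass, strike in
  round $2^J\le\ell$. On average over $G$ this has $N(U)\le s_J$, so
  some fixed guess $g$ has $N(U)\le44\delta/\ell$. For this guess
  $F(g)=N(g)=1$. Lemma~\ref{lem:low} gives
  $\frac{11}{12}\epsilon'\le44\delta^2/\ell$. \qed
\end{proof}

\begin{corollary}
  For deterministic one-way quantum schemes, the optimal failure
  probability per attack lies between
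  $\min\{\frac1{12},\frac17\sqrt{\ell\epsilon'}\}$ and
  $4\sqrt{\ell\epsilon'}$. For all one-way quantum schemes, it lies
  between $\frac12\sqrt{\epsilon'}$ and $5\sqrt{\epsilon'}$.
\end{corollary}
\begin{proof}
  The lower bounds follow from Theorems~\ref{thm:zeno}
  and~\ref{thm:qlow}. For the upper bounds, let $t$ be
  $\sqrt{\ell\epsilon'}$ or $\sqrt{\epsilon'}$, respectively. They are
  trivial if $t>1/4$. Otherwise use Theorem~\ref{thm:qup}
  or~\ref{thm:fresh} with the power of two $q\in[1/t,2/t)$. \qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have determined how far the per-attack bound of \cite{AL} can be
improved, for schemes with non-overlapping rounds and no false alarms.
For one message, its best value $2\sqrt{\epsilon'}$ is optimal to
leading order among classical one-way schemes, and up to a constant
factor among quantum one-way schemes. For many messages, no classical
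countermeasure stops the waiting attack. If all that is known about a
key is that it is $\epsilon'$-perfect, it protects only about
$\log(1/\epsilon')/\log(1/\delta)$ messages, however long it is.
Deterministic quantum tags raise this to the order of
$\delta^2/\epsilon'$, and a tag that carries a new key removes the
limit once $\delta\ge5\sqrt{\epsilon'}$.

None of this conflicts with composable security. Our attacks succeed
rarely, and their strength is that they also cause alarms rarely. The
classical limit also relies on correlation between the key material of
different rounds, which a bound on the trace distance of the whole key
permits. Independence between rounds would be an additional
assumption.

The quantum constructions need a noiseless channel, and we have not
optimised their key length. We have not determined the optimum for
interactive quantum schemes, or for mixed-state tags without memory
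between rounds.

\end{document}
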